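# DAE Priors for Linear Inverse Problems: The Measurement Cost of the Range

Claude

*Autonomous unpublished manuscript*

## Abstract

A Denoising Auto Encoder (DAE) prior replaces a data set by the range of an autoencoder, and its recovery guarantees require restricted isometry on that whole range. We ask how many measurements this replacement costs. Under the approximate projection property of Dhaliwal and Hambrook, the cost is as large as possible. Whatever the error parameter, the range of a continuous autoencoder has convex closure, so $n$ affinely independent points need $n-1$ measurements. Their algorithm needs exponentially fewer. We show that any $n$ points lie in the range of a continuous autoencoder with bottleneck $O(\log n)$ for which projected gradient descent recovers every point of the range, at a linear rate, from $O(\log n)$ Gaussian measurements. Both orders are optimal for our guarantee. For an arbitrary closed set whose unit secants have Gaussian width $\omega$, we need $O(\omega^2\log(2+\omega))$ measurements, while restricted isometry on the set alone needs order $\omega^2$. The proofs rest on two extension constructions that control Gaussian width.

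## 1. Introduction

In a linear inverse problem one observes
$$y=Ax+e$$
and must estimate the signal $x\in\mathbb R^N$ from $y\in\mathbb R^m$ and the matrix $A$, without knowing the noise $e$. When $m<N$ this requires a prior, that is, a set known to contain $x$. This paper studies how the number of measurements changes when that set must be the range of an autoencoder.

**Sparsity Prior** Sparse vectors can be recovered when $A$ nearly preserves the distances between them (Candès & Tao, 2005). This Restricted Isometry Property (RIP) makes sense for any set $X$. A Gaussian matrix has it once $m$ is of order $\omega(X)^2$, where $\omega(X)$ is the Gaussian width of the unit secants of $X$ (Gordon, 1988).

**Generative Prior** Bora et al. (2017) take the range of a generator as the prior, and Shah & Hegde (2018) search it by projected gradient descent. The known measurement bounds depend on the generator's Lipschitz constant or its number of linear pieces; see Scott et al. (2026) for recent results. Each projection onto the range is a nonconvex optimization problem.

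**DAE Prior** Dhaliwal & Hambrook (2021) replace that projection by one forward pass of a DAE $F$. Its range $S$ contains the data set $X$ and serves as the prior. They prove recovery when $A$ has the RIP on $S$ and $F$ has an Approximate Projection (AP) property.

These requirements compete. A continuous map that pulls all of $\mathbb R^N$ toward the data must fill the gaps between data points. Every added point creates new secants that $A$ must preserve. We therefore ask: *given $X$, how many measurements does the best DAE prior containing $X$ require?* Our contributions are as follows.

- If $F$ must satisfy AP, the number is exactly the dimension of the affine hull of $X$, for every value of the AP error.
- If only the recovery guarantee is required, $O(\omega(X)^2\log(2+\omega(X)))$ Gaussian measurements suffice for every closed $X$. The guarantee covers the whole range and has no error floor.
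- For $n$ points the worst-case number is $\Theta(\log n)$. The extra logarithm also disappears from the usual bounds for smooth manifolds and sparse vectors.

## 2. Algorithm and Results

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(a,r)$ for a closed ball, and $\mathbb B^k$ for the unit ball of $\mathbb R^k$. The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute. For a standard Gaussian vector $g\in\mathbb R^N$, put $\operatorname{gw}(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$. For a set $X$ with at least two points, put
$$U(X)=\Big\{\tfrac{x-x'}{\|x-x'\|}:x\ne x'\in X\Big\},\qquad \|g\|_X=\sup_{u\in U(X)}\langle g,u\rangle,\qquad \omega(X)=\mathbb E\|g\|_X .$$
Then $\omega(X)\ge\sqrt{2/\pi}$, and $\operatorname{Var}\|g\|_X\le1$ by the Gaussian Poincaré inequality. A *Gaussian measurement matrix* has independent $\mathcal N(0,1/m)$ entries.

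Besides the Brouwer and Borsuk–Ulam theorems, we use four standard facts.

- **(F1)** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun, 1934).
- **(F2)** Let $U$ be a set of unit vectors and $A$ a Gaussian measurement matrix. With probability at least $1-2e^{-t^2/2}$, we have $\sup_{u\in U}\big|\|Au\|-1\big|\le(\operatorname{gw}(U)+1+t)/\sqrt m$ (Gordon, 1988).
- **(F3)** If $K\subseteq\mathbb B^N$ and $\Gamma\in\mathbb R^{N\times p}$ has independent standard Gaussian entries, then $\mathbb E\sup_{v\in K}\|\Gamma^Tv\|\lesssim\operatorname{gw}(K)+\sqrt p$. This is Chevet's inequality (Vershynin, 2018, Section 8.7).
- **(F4)** A closed set $X$ has *reach at least $\tau$* if every point at distance less than $\tau$ from $X$ has a unique nearest point in $X$. The nearest-point map $\pi_X$ is then $2$-Lipschitz on $\{\operatorname{dist}(\cdot,X)\le\tau/2\}$ (Federer, 1959, Theorem 4.8(8)).

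### 2.2. Denoising Auto Encoder

An autoencoder with bottleneck $k$ is a map $F=D\circ E$, where the encoder $E:\mathbb R^N\to\mathbb R^k$ and the decoder $D:\mathbb R^k\to\mathbb R^N$ are continuous. Its denoising loss at $x$ and noise level $\sigma$ is $\mathbb E\|F(x+\sigma g)-x\|^2$. We do not restrict the architecture. Our lower bounds therefore apply to every network with continuous activations, and our upper bounds are existence results for continuous maps.

### 2.3. Algorithm

We use the algorithm of Dhaliwal & Hambrook (2021) with the step size $\eta=1$ of their compressive sensing experiments.

> **Algorithm 1** DAE-PGD
>
> **Input:** $y$, $A$, $F$, $T$, $x_0$
>
> For $t=0,\dots,T-1$, set $w_t=x_t-A^T(Ax_t-y)$ and $x_{t+1}=F(w_t)$.
>
> **Output:** $x_T$

We state our bounds for $x_0$ in the range of $F$. Any other starting point enters the range after one step.

### 2.4. Theoretical Results

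The first two definitions are those used by Dhaliwal & Hambrook (2021).

**Definition 1 (RIP$(S,\delta)$).** A matrix $A$ satisfies RIP$(S,\delta)$ if $\big|\|Au\|^2-1\big|\le\delta$ for all $u\in U(S)$.

**Definition 2 (AP$(S,\alpha)$).** A map $f:\mathbb R^N\to S$ satisfies AP$(S,\alpha)$ if
$$\|w-f(w)\|^2\le\|w-x\|^2+\alpha\|f(w)-x\|\qquad(w\in\mathbb R^N,\ x\in S).\tag{1}$$

We will replace AP by a condition on the decoder.

**Definition 3 (Regular decoder).** Let $\Lambda\ge1$. A continuous map $D:\mathbb R^k\to\mathbb R^N$ is *$\Lambda$-regular* if, for all $a,b,b'$, we have $\|a-b\|\le\Lambda\|D(a)-D(b)\|$ and
$$\|b-a\|\le\|b'-a\|\ \Longrightarrow\ \|D(b)-D(a)\|\le\Lambda\|D(b')-D(a)\|.$$

The implication is the weak quasisymmetry of Tukia & Väisälä (1980). It ensures that an average of codes of nearby signals decodes to a nearby signal. A regular decoder may still stretch short distances by a large factor, and we will use this freedom.

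We first determine the cost of AP.

**Theorem 4.** *Let $f:\mathbb R^N\to S$ be continuous and satisfy (1) for some $\alpha\ge0$, possibly with a constant $\beta\ge0$ added to the right side. Let $p$ be the dimension of the affine hull of $S$. Then:*

1. *the range of $f$ contains the relative interior of $\operatorname{conv}S$;*
2. *every matrix satisfying RIP$(S,\delta)$ with $\delta<1$ has at least $p$ rows;*
3. *if $f$ is an autoencoder, its bottleneck is at least $p$.*

**Proof of Theorem 4.** Assume $p\ge1$. Take any point of the relative interior as the origin, and let $V=\operatorname{span}S$. There are finitely many $x_i\in S$ whose convex hull contains a ball of $V$ of radius $r>0$ about $0$. Put $b=\max_i\|x_i\|$. We claim that for large $R$,
$$\langle w,f(w)\rangle>0\qquad(w\in V,\ \|w\|=R).\tag{2}$$
Suppose this fails at $w$. Put $z=f(w)$ and choose $i$ with $\langle w,x_i\rangle\ge rR$. Then
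$$R^2+\|z\|^2\le\|w-z\|^2\le R^2-2rR+b^2+\alpha(\|z\|+b)+\beta .$$
Hence $2rR\le b^2+\alpha b+\beta+\alpha^2/4$, which is false for large $R$.

If $f$ had no zero in $V$, Brouwer's theorem would give a fixed point of $w\mapsto-Rf(w)/\|f(w)\|$ in the ball of radius $R$ of $V$. This contradicts (2), which proves the first assertion.

The set $S$ thus contains an open subset of $V$. The RIP then makes $A$ injective on $V$, which proves the second assertion.

If the bottleneck were less than $p$, the Borsuk–Ulam theorem would give $w\in V$ of norm $R$ with $E(w)=E(-w)$. Then $f(w)=f(-w)$, again contradicting (2). ∎

Orthogonal projection onto the affine hull of the data attains both lower bounds with $\alpha=0$. So under AP, a nonlinear DAE saves neither measurements nor latent dimensions over a linear one. The next theorem shows that Algorithm 1 does not need AP.

**Theorem 5.** *Let $D$ be $\Lambda$-regular with range $S$, and put $\delta_0=1/(32\Lambda^2)$. There is a continuous encoder $E$ with $E\circ D=\mathrm{id}$ such that $F=D\circ E$ has the following properties.*

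*(a) For every $A$ satisfying RIP$(S,\delta_0)$, all $x,x_0\in S$ and all $e$, Algorithm 1 satisfies*
$$\|x_T-x\|\le2^{-T}\|x_0-x\|+10\Lambda\|e\|.\tag{3}$$

*(b) For all $x\in S$ and $\sigma>0$, the denoising loss is at most $\Lambda^2\sigma^2(4\omega(S)^2+6)$.*

**Proof of Theorem 5.** Translate so that $0\in S$, and let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}S$. Since $V$ has a basis in $S$, there is $R\ge1$, depending only on $S$, with $\|A\Pi\|\le R$ for every $A$ satisfying RIP$(S,\delta_0)$. Set $\varepsilon=\min\{1/N,\delta_0/(8R^4)\}$.

The first regularity inequality shows that $S$ is closed and that preimages of bounded sets under $D$ are bounded. On $S$ let $E=D^{-1}$. For $w\in V\setminus S$ define
$$W(w,a)=\big((1+\varepsilon)\operatorname{dist}(w,S)^2-\|w-D(a)\|^2\big)_+,\qquad E(w)=\frac{\int a\,W(w,a)\,da}{\int W(w,a)\,da}.$$
The weight is continuous and has positive integral. Its support is bounded, locally uniformly in $w$. Thus $E$ is continuous on $V\setminus S$. For general $w$ put $E(w)=E(\Pi w)$.

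Fix $w\in\mathbb R^N$ and $x=D(a_0)\in S$. The point $E(w)$ lies in the convex hull of the compact set of codes $a$ with
$$\|\Pi w-D(a)\|^2\le(1+\varepsilon)\operatorname{dist}(\Pi w,S)^2 .$$
One such code therefore satisfies $\|E(w)-a_0\|\le\|a-a_0\|$. Put $v=D(a)-x$. Then $\|E(w)-a_0\|\le\Lambda\|v\|\le3\Lambda\|\Pi w-x\|$, which gives continuity of $E$ at the remaining points. Using regularity, and expanding $\|\Pi w-x-v\|^2\le(1+\varepsilon)\|\Pi w-x\|^2$, we obtain
$$\|F(w)-x\|\le\Lambda\|v\|,\qquad \|v\|^2\le2\langle w-x,v\rangle+\varepsilon\|\Pi(w-x)\|^2.\tag{4}$$

For (a), take $w=w_t$ and $u=x_t-x$, so that $w-x=(I-A^TA)u+A^Te$. Each of $u$, $v$ and $u-v$ is a difference of points of $S$. Polarization gives
$$2\langle(I-A^TA)u,v\rangle\le\delta_0(\|u\|^2+\|v\|^2+\|u-v\|^2)\le3\delta_0(\|u\|^2+\|v\|^2).$$
Also $2\langle e,Av\rangle\le8\|e\|^2+\|v\|^2/4$, and $\|\Pi(w-x)\|\le2R^2(\|u\|+\|e\|)$. Substituting these into (4) yields
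$$\tfrac12\|v\|^2\le4\delta_0\|u\|^2+9\|e\|^2 .$$
Hence $\|x_{t+1}-x\|\le\frac12\|x_t-x\|+5\Lambda\|e\|$, and iterating gives (3).

For (b), take $w=x+\sigma g$. Then (4) gives $\|v\|^2\le4\sigma^2\|g\|_S^2+2\varepsilon\sigma^2\|g\|^2$. Take expectations and use $\mathbb E\|g\|_S^2\le\omega(S)^2+1$. ∎

It remains to pass a regular decoder through the data without creating too many secant directions. This is our main result.

**Theorem 6.** *Let $X\subseteq\mathbb R^N$ be closed, with at least two points, and let $\omega=\omega(X)$. Define $\kappa$ in either of the following ways:*

*(i) $\kappa=\omega^2\log(2+\omega)$, with no further assumption on $X$;*

*(ii) $\kappa=\omega^2+\log n$, if $X$ has reach at least $\tau>0$ and is covered by $n$ balls of radius $\tau$ centered in $X$.*

*If $N\ge C\kappa$, there is a $C$-regular decoder $D:\mathbb R^k\to\mathbb R^N$ whose range $S$ satisfies*
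$$X\subseteq S,\qquad k\lesssim\omega^2,\qquad\omega(S)^2\lesssim\kappa .$$
*In case (ii), $D$ is also $C$-Lipschitz.*

**Proof of Theorem 6.**

*Step 1: Codes for the data.* Let $k=\lceil9(\omega+3)^2\rceil$. By (F2) and rescaling, there is a linear map $L:\mathbb R^N\to\mathbb R^k$ with
$$\|x-x'\|\le\|Lx-Lx'\|\le2\|x-x'\|\qquad(x,x'\in X).$$
The set $Z=LX$ is closed, and the inverse $\varphi:Z\to X$ is $1$-Lipschitz. Write $d(a)=\operatorname{dist}(a,Z)$. For two codes $a,b$ we write $t=\|a-b\|$ and $\Delta G=G(a)-G(b)$, and similarly for other maps.

*Step 2: From an extension to a decoder.* Suppose we have:

- a symmetric compact convex set $K\subseteq\mathbb B^N$;
- maps $G:\mathbb R^k\to\mathbb R^N$ and $h:\mathbb R^k\to\mathbb R^\ell$ with $G=\varphi$ and $h=0$ on $Z$;
- a function $\rho(a,t)$, nondecreasing in $t$ and tending to $0$ with $t$, such that for all $a,b$,

$$\Delta G\in C\rho(a,t)K,\qquad t+\|\Delta h\|\asymp\rho(a,t).\tag{5}$$

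Put $p=k+\ell$. We claim that if $N$ exceeds a sufficiently large multiple of $\operatorname{gw}(K)^2+p$, then $\varphi$ has an extension $D$ with
$$\|\Delta D\|\asymp\rho(a,t),\qquad\omega(D(\mathbb R^k))^2\lesssim\operatorname{gw}(K)^2+p.\tag{6}$$
Such a $D$ is continuous. It is $C$-regular because $\rho(a,t)\gtrsim t$ and $\rho$ is monotone in $t$.

Let $\tilde L:\mathbb R^N\to\mathbb R^k$ be a $2$-Lipschitz extension of $L|_X$. Following the outer extension device of Mahabadi et al. (2018), define
$$Y(a)=\big(a-\tilde L(G(a)),\ h(a)\big)\in\mathbb R^p .$$
This map vanishes on $Z$. With $\nu=\|\Delta G\|+\|\Delta Y\|$ we have
$$t+\|\Delta h\|\le2\nu,\qquad\nu\le3\|\Delta G\|+t+\|\Delta h\|.$$
Thus $\nu\asymp\rho(a,t)$, and $\Delta G\in C_1\nu K$ for an absolute constant $C_1$.

By (F2), (F3) and Markov's inequality, some $\Gamma\in\mathbb R^{N\times p}$ has least singular value at least $\sqrt N/2$ and satisfies $\sup_{v\in K}\|\Gamma^Tv\|\lesssim\operatorname{gw}(K)+\sqrt p$. The map $J=\Gamma(\Gamma^T\Gamma)^{-1/2}$ is an isometry. By the assumption on $N$, it satisfies $\|J^Tv\|\le1/(8C_1)$ on $K$.

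Set $D=G+JY$. Then
$$\nu^2\ge\|\Delta D\|^2=\|\Delta G\|^2+\|\Delta Y\|^2+2\langle J^T\Delta G,\Delta Y\rangle\ge\frac{\nu^2}2-\frac{\nu^2}4 .$$
So $\|\Delta D\|\asymp\rho(a,t)$, and every unit secant of the range lies in $2C_1K+2J\mathbb B^p$. This proves (6).

*Step 3: Case (ii).* We construct an extension $G$ of $\varphi$ with
$$\operatorname{Lip}(G)\le65,\qquad\mathbb E\operatorname{Lip}(\langle g,G\rangle)\lesssim\sqrt{k+\log n}.\tag{7}$$
Step 2 then applies with $h=0$, $\rho(a,t)=t$, and $K$ the closed convex hull of the vectors $\Delta G/(65t)$.

Let $x_1,\dots,x_n$ be the centers, $z_i=Lx_i$, and $d_0(a)=\min_i\|a-z_i\|$. Then $d\le d_0\le d+2\tau$. Let $i(a)$ be the least $i$ with $\|a-z_i\|\le2d_0(a)$. Consider the open sets
$$\Omega_1=\{a:d(a)<\tau/2\},\qquad\Omega_2=\big\{a:d(a)>\tau,\ \|a-z_j\|\notin[\tfrac32d_0(a),3d_0(a)]\text{ for all }j\big\}.$$
Let $\varphi_1$ be a $1$-Lipschitz extension of $\varphi$. Define $\psi=\pi_X\circ\varphi_1$ on $\Omega_1$, and $\psi(a)=x_{i(a)}$ on $\Omega_2$. On both sets $\|\psi-\varphi_1\|\le2d_0$.

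By (F4), $\psi$ is $2$-Lipschitz on $\Omega_1$. Now let $a\in\Omega_2$ and $b\in\Omega_1\cup\Omega_2$.

- Suppose $t\le d_0(a)/10$. Since $d_0(a)\le3d(a)$, we have $b\notin\Omega_1$. The empty annulus shows that $i(b)=i(a)$. Hence $\psi(b)=\psi(a)$.
- Suppose $t>d_0(a)/10$. Then $\|\Delta\psi\|\le t+2d_0(a)+2d_0(b)\le43t$.

By (F1), $\psi$ extends to a $43$-Lipschitz map on $\mathbb R^k$. Put $\psi_g=\langle g,\psi\rangle$. Its gradient vanishes on $\Omega_2$. Since $\psi(\Omega_1)\subseteq X$, the gradient has norm at most $2\|g\|_X$ almost everywhere on $\Omega_1$.

The remaining set $\Omega_3=\mathbb R^k\setminus(\Omega_1\cup\Omega_2)$ is small for the scale-invariant measure
$$\mu(da)=\frac{da}{\operatorname{vol}(\mathbb B^k)\,d(a)^k}.$$
Its points with $d\le\tau$ lie in $\bigcup_iB(z_i,3\tau)$ and have $d\ge\tau/2$, so they contribute at most $n6^k$. Any other $a\in\Omega_3$ has a nearest center $z_i$ and a center $z_j$ in its annulus. Then $r=\|z_i-z_j\|$ lies in $[d_0(a)/2,4d_0(a)]$, so $a\in B(z_i,2r)$ and $d(a)\ge r/12$. Each ordered pair $i\ne j$ thus contributes at most $24^k$, and
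$$\mu(\Omega_3)\le n^224^k.$$

Now average. With $u$ uniform on $\mathbb B^k$, let
$$G(a)=\mathbb E_u\,\psi\big(a+\tfrac12d(a)u\big),\qquad G_g=\langle g,G\rangle .$$
This map is $65$-Lipschitz and agrees with $\psi=\varphi$ on $Z$. In particular $\nabla G_g=\nabla\psi_g$ almost everywhere on $Z$.

At a point $a\notin Z$ where $d$ is differentiable, differentiation under the integral bounds $\|\nabla G_g(a)\|$ by $3/2$ times the mean of $\|\nabla\psi_g\|$ over $B(a,d(a)/2)$. On this ball $d\le\frac32d(a)$, so its uniform probability measure is at most $3^k\mu$. Jensen's inequality gives, for every $q\ge1$,
$$\operatorname{Lip}(G_g)=\operatorname{ess\,sup}\|\nabla G_g\|\le3\|g\|_X+\frac32\Big(3^k\int_{\Omega_3}\|\nabla\psi_g\|^q\,d\mu\Big)^{1/q}.$$
Wherever $\psi$ is differentiable, $\nabla\psi_g$ is a centered Gaussian vector in $\mathbb R^k$ with covariance at most $43^2I$. Its $L^q$ norm is therefore $O(\sqrt{k+q})$. By Jensen's inequality and Fubini's theorem,
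$$\mathbb E\operatorname{Lip}(G_g)\lesssim\omega+(72^kn^2)^{1/q}\sqrt{k+q}.$$
Taking $q=k+\log n$ proves (7), and with it case (ii).

*Step 4: An extension for case (i).* For general $X$ we have no analogue of the bound on $\mu(\Omega_3)$. Instead we keep the increments of $G$ in multiples of $K=\overline{\operatorname{conv}}\,U(X)$, and allow $G$ to stretch short distances by a factor of order $k$. Put
$$\rho(a,t)=t+\min\{kt,d(a)\}.$$
Let $\pi_Z$ be a Borel choice of nearest point in $Z$. With $u$ uniform on $\mathbb B^k$, define
$$G(a)=\mathbb E_u\,\varphi\big(\pi_Z(a+d(a)u)\big).$$
This is a Whitney-type extension in the spirit of Johnson et al. (1986).

Write $d=d(a)$. The points $\pi_Z(a+du)$ lie within $3d$ of $a$, and the corresponding points for $b$ lie within $3(d+t)$ of $b$. So any value averaged in $G(a)$ differs from any value averaged in $G(b)$ by an element of $(6d+4t)K$. If $t>d/2$, this gives $\Delta G\in16tK$.

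If $0<t\le d/2$, the balls $B(a,d)$ and $B(b,d(b))$ both contain $B(a,d-2t)$ and have radius at most $d+t$. Their uniform measures can be coupled to disagree with probability at most
$$1-\Big(\frac{d-2t}{d+t}\Big)^k\le\frac{3kt}d .$$
Hence $\Delta G\in8d\min\{1,3kt/d\}K$. In all cases $\Delta G\in24\rho(a,t)K$, which is the first half of (5).

*Step 5: An oscillating map.* For the second half of (5) we need a low-dimensional map that stretches distances by the same amount. We first find $q\lesssim k\log k$ and a $4$-Lipschitz map $\Theta$ from $\mathbb R^k$ to the unit sphere of $\mathbb R^{2q}$ such that
$$\|\Theta(v)-\Theta(v')\|\gtrsim\min\{\|v-v'\|,1\}\qquad\text{whenever }\|v-v'\|\le k.\tag{8}$$
We use random Fourier features (Rahimi & Recht, 2007). Let $q=\lceil C_2k\log k\rceil$ with $C_2$ large. Let $\gamma_1,\dots,\gamma_q$ be the rows of a standard Gaussian matrix $\Gamma\in\mathbb R^{q\times k}$, and put
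$$\Theta(v)=q^{-1/2}\big(\cos2\langle\gamma_j,v\rangle,\ \sin2\langle\gamma_j,v\rangle\big)_{j\le q}.$$
If $v-v'=ru$ with $\|u\|=1$ and $r>0$, then $\|\Theta(v)-\Theta(v')\|=2\min\{r,1\}\Phi(u,r)$, where
$$\Phi(u,r)=\frac1{\min\{r,1\}}\Big(\frac1q\sum_j\sin^2(r\langle\gamma_j,u\rangle)\Big)^{1/2}.$$

By (F2), $\|\Gamma\|\le2\sqrt q$ with probability greater than $1/2$. On this event $\Theta$ is $4$-Lipschitz. Moreover, for $r\le k$, the function $\Phi$ is $2k$-Lipschitz in $u$ and $2\sqrt q$-Lipschitz in $r$. The last bound uses $|\partial_r(\sin(rs)/r)|\le s^2/2$.

For $\xi\sim\mathcal N(0,1)$, we have $|\sin(r\xi)|\ge\min\{r,1\}/20$ with probability at least $1/2$. When $r\le1$, this holds on the event $0.1\le|\xi|\le1.5$. When $r\ge1$, it follows because the density of $r\xi$ modulo $\pi$ is at most $1/\pi+1/\sqrt{2\pi}<1$.

Fix $(u,r)$. By Hoeffding's inequality, at least $q/4$ of the sines obey this bound, except with probability $e^{-q/8}$. In that case $\Phi(u,r)\ge1/40$. The pairs $(u,r)$ with $0<r\le k$ have a $(c/q)$-net of size at most $(Cq)^{k+2}$, and $(Cq)^{k+2}e^{-q/8}<1/2$ for large $C_2$. With positive probability, therefore, $\Phi\ge1/80$ for all these pairs and $\Theta$ is $4$-Lipschitz. This proves (8).

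*Step 6: Combining scales.* For $j\in\mathbb Z$, let $\theta_j(a)=(1-|\log_2d(a)-j|)_+$, with $\theta_j=0$ on $Z$. Define
$$H_j(a)=2^j\theta_j(a)\,\Theta(2^{-j}ka),\qquad h=\Big(\sum_{j\text{ even}}H_j,\ \sum_{j\text{ odd}}H_j\Big)\in\mathbb R^{4q}.$$
At each point, at most one term of each sum is nonzero. The function $2^j\theta_j$ is $3$-Lipschitz, so $H_j$ is $(3+4k)$-Lipschitz and $\|\Delta h\|\lesssim kt$. Also $\|h(a)\|\le2d(a)$, so $h=0$ on $Z$ and $\|\Delta h\|\le4d(a)+2t$. Together these give $t+\|\Delta h\|\lesssim\rho(a,t)$.

For the reverse inequality, note that $\rho(a,t)\le9t$ if $t\ge d(a)/8$. Otherwise choose $j$ with $\theta_j(a)\ge1/2$. Then $2^j\ge d(a)/\sqrt2>t$. Since $\log_2(8/7)<1/4$, we also have $\theta_j(b)\ge1/4$. One block of $h$ thus equals $H_j$ at both points. For unit vectors $v,v'$,
$$\|\lambda v-\lambda'v'\|^2=(\lambda-\lambda')^2+\lambda\lambda'\|v-v'\|^2 .$$
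Combining this identity with (8) gives
$$\|\Delta h\|\ge\tfrac14\,2^j\|\Theta(2^{-j}ka)-\Theta(2^{-j}kb)\|\gtrsim\min\{kt,d(a)\}.$$
So (5) holds with $\operatorname{gw}(K)=\omega$ and $\ell=4q\lesssim k\log k$. Step 2 now proves case (i). ∎

**Corollary 7.** *Let $X$ and $\kappa$ be as in Theorem 6, with $N$ arbitrary. There is an autoencoder $F$ with bottleneck $O(\kappa)$ and $F\circ F=F$ whose range $S$ contains $X$, with the following properties.*

*Its denoising loss on $S$ is $O(\sigma^2\kappa)$ for every $\sigma$. For a Gaussian measurement matrix with $m\ge C\kappa$ rows, with probability at least $1-2e^{-cm}$,*
$$\|x_T-x\|\le2^{-T}\|x_0-x\|+C\|e\|\qquad\text{for all }x,x_0\in S,\text{ all }e\text{ and all }T.$$

*Conversely, if a Gaussian measurement matrix satisfies RIP$(S,1)$ with probability at least $1/2$ for some fixed $S\supseteq X$, then $m\gtrsim\omega(X)^2$.*

**Proof of Corollary 7.** If $N\ge C\kappa$, take the decoder of Theorem 6. Otherwise take the identity, for which $\omega(S)^2\le N\lesssim\kappa$. Apply Theorem 5. Here $\delta_0$ is an absolute constant, and (F2) with $t=c\sqrt m$ gives RIP$(S,\delta_0)$.

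For the converse, write the first row of $A$ as $g/\sqrt m$. The RIP implies $\|g\|_X\le\sqrt{2m}$. Since $\operatorname{Var}\|g\|_X\le1$, Chebyshev's inequality gives $\omega(X)\le\sqrt{2m}+\sqrt2$. ∎

Passing from a data set to a DAE prior therefore costs at most a logarithmic factor in measurements. One autoencoder serves all admissible matrices and all noise levels.

Theorem 3 of Dhaliwal & Hambrook (2021) assumes AP, so by Theorem 4 it applies to a continuous DAE only when $m\ge\dim\operatorname{aff}X$. Its error floor is proportional to $\alpha$. It also contracts only if
$$\eta^2M(1+\delta)-2\eta(1-\delta)+1<1/4$$
for some $M\ge\|A\|^2$, which forces $\|A\|^2<4/3$. Bound (3) has none of these restrictions.

## 3. Examples

We apply the results to three kinds of data.

### 3.1. Finite Training Sets

A set of $n\ge2$ points satisfies case (ii) for small $\tau$, and $\omega(X)^2\le4\log n$. A bottleneck and a measurement count of order $\log n$ thus suffice, whatever the ambient dimension and the spacing of the points. Neither order can be improved.

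**Measurements** Let $X$ consist of $0$ and $n-1$ orthonormal vectors. A matrix satisfying RIP$(X,1/2)$ maps $X$ to $n$ points in a ball of radius $\sqrt{3/2}$, at mutual distances at least $1/\sqrt2$. Comparing volumes gives $m\gtrsim\log n$. For the same set, AP requires $m\ge n-1$.

**Bottleneck** Let $X$ consist of $0$ and a symmetric $\delta_0$-net of the unit sphere of $\mathbb R^p\subseteq\mathbb R^N$, with $\log n\lesssim p$. If $k<p$, the Borsuk–Ulam theorem gives a unit vector $w\in\mathbb R^p$ with $F(w)=F(-w)$.

Choose a unit vector $x\in X$ with $\|w-x\|\le\delta_0$, and a symmetric orthogonal matrix $Q$ with $\|w-x\|Qx=w-x$. The matrix $A=(I+\|w-x\|Q)^{1/2}$ satisfies RIP$(\mathbb R^N,\delta_0)$ and $A^TAx=w$. Starting from $x_0=0$ with $e=0$, the signals $x$ and $-x$ produce the same first iterate. One of them has error at least $1$, contrary to (3). Hence (3) requires $k\gtrsim\log n$.

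This also explains why a path through the data is not enough. A polygonal path has the RIP with $O(\log n)$ rows, but a bottleneck of one cannot support (3) in general.

### 3.2. Smooth Manifolds

Case (ii) applies to every compact smooth submanifold without boundary, with $n$ its covering number at the scale of its reach. The RIP bound of Eftekhari & Wakin (2015) for the manifold alone already contains such a term, expressed through volume and reach. When $N\ge C\kappa$, Theorem 6 places the manifold inside a bi-Lipschitz copy of $\mathbb R^k$, whatever its topology. That copy has the RIP with $O(\omega(X)^2+\log n)$ rows.

### 3.3. Sparse Vectors

The set $X$ of $s$-sparse vectors has reach zero, but the extra logarithm can still be avoided. Let $\mathcal T(w)$ be the soft thresholding of $w$ at level $\lambda(w)=\operatorname{dist}(w,X)/\sqrt s$. This map fixes $X$. Its values are $2s$-sparse, because at most $s$ entries outside the largest $s$ exceed $\lambda(w)$ in magnitude.

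Suppose $\lambda(w)\le\lambda(w')$. Changing first the threshold and then the input gives
$$\|\mathcal T(w)-\mathcal T(w')\|\le\sqrt{2s}\,|\lambda(w)-\lambda(w')|+\|w-w'\|\le3\|w-w'\|.$$
Let $\varphi_1$ be a $1$-Lipschitz extension of $\varphi$. Apply Step 2 with $G=\mathcal T\circ\varphi_1$, $h=0$, $\rho(a,t)=t$, and $K$ the convex hull of the $4s$-sparse unit vectors. The standard estimate $\operatorname{gw}(K)^2\lesssim s\log(eN/s)$ shows that Corollary 7 holds with $\kappa=s\log(eN/s)$.

## 4. Related Work

**Continuous Projections** The Bunt–Motzkin theorem says that a closed subset of $\mathbb R^N$ with unique nearest points is convex. Kainen et al. (2000) and Tsar'kov (2016) study the constraints imposed by continuous near-best approximation. Liu & Barber (2020, Lemma 2) show that continuous thresholding operators have relative concavity at least one. Theorem 4 belongs to this line of work, and obtains exact convexity of the closure from a single, arbitrarily large error. Its $\beta$ term covers the additive condition of Raj et al. (2019). The proof uses distant inputs, as Definition 2 permits, so it does not exclude local versions of AP.

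**Lipschitz Extension** Cohen et al. (2022) combine the Johnson–Lindenstrauss lemma with Kirszbraun's theorem to build Lipschitz encoders and decoders. Step 1 follows them. Alestalo & Väisälä (1997) and Mahabadi et al. (2018) obtain bi-Lipschitz extensions by adding coordinates, and Step 6 combines scales in the manner of Assouad (1983). Those results control the lengths of secants. The RIP on the extended set requires control of their directions, which is what Theorem 6 adds.

**Autoencoders in Linear Inverse Problems** Peng et al. (2020) also use an autoencoder as the projection step. Convergence without a bound on $\|A\|$ is known for exact or sufficiently accurate projections (Blumensath, 2011; Golbabaee & Davies, 2018). Traonmilin et al. (2024) analyze generalized projections through a restricted Lipschitz constant. Theorem 5 combines this type of analysis with the averaging idea of Dugundji (1951).

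For a given ReLU decoder, counting linear pieces gives the RIP on the range (Bora et al., 2017; Scott et al., 2026). With bottleneck of order $\log n$ and a layer of width polynomial in $n$, that count asks for order $\log^2n$ rows. It also supplies no continuous encoder for which Algorithm 1 converges.

## 5. Conclusion

We studied how many measurements it costs to replace a data set by the range of a DAE. Under the approximate projection property, the answer is the affine dimension of the data. For the algorithm's recovery guarantee alone, it is $\Theta(\log n)$ for the worst set of $n$ points, and it is within a logarithmic factor of the data's own Gaussian RIP requirement for every closed set. We do not know whether that factor is ever necessary. We have also not bounded the size of a network realizing our maps, or shown that training finds them.

## References

- Alestalo, P. and Väisälä, J. Uniform domains of higher order III. *Ann. Acad. Sci. Fenn. Math.*, 1997.
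- Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- Blumensath, T. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.
- Bora, A., Jalal, A., Price, E., and Dimakis, A. G. Compressed sensing using generative models. *ICML*, 2017.
- Candès, E. J. and Tao, T. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.
- Dhaliwal, J. and Hambrook, K. DAEs for linear inverse problems: Improved recovery with provable guarantees. arXiv:2101.05130, 2021.
- Dugundji, J. An extension of Tietze's theorem. *Pacific J. Math.*, 1951.
- Eftekhari, A. and Wakin, M. B. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 2015.
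- Federer, H. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
- Golbabaee, M. and Davies, M. E. Inexact gradient projection and fast data driven compressed sensing. *IEEE Trans. Inf. Theory*, 2018.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- Johnson, W. B., Lindenstrauss, J., and Schechtman, G. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 1986.
- Kainen, P. C., Kůrková, V., and Vogt, A. Geometry and topology of continuous best and near best approximations. *J. Approx. Theory*, 2000.
- Kirszbraun, M. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- Liu, H. and Barber, R. F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 2020.
- Mahabadi, S., Makarychev, K., Makarychev, Y., and Razenshteyn, I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.
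- Peng, P., Jalali, S., and Yuan, X. Solving inverse problems via auto-encoders. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.
- Raj, A., Li, Y., and Bresler, Y. GAN-based projector for faster recovery with convergence guarantees in linear inverse problems. *ICCV*, 2019.
- Scott, M. S., Plan, Y., and Yılmaz, Ö. Exact signal recovery from generative priors with sigmoid output activation. arXiv:2611.05626, 2026.
- Shah, V. and Hegde, C. Solving linear inverse problems using GAN priors: An algorithm with provable guarantees. *ICASSP*, 2018.
- Traonmilin, Y., Aujol, J.-F., and Guennec, A. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.
- Tsar'kov, I. G. Continuous $\varepsilon$-selection. *Sb. Math.*, 2016.
- Tukia, P. and Väisälä, J. Quasisymmetric embeddings of metric spaces. *Ann. Acad. Sci. Fenn. Ser. A I Math.*, 1980.
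- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
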